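# Privacy Can Square the Number of Features Needed for Generalized Eigenvectors in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's discriminant analysis reduces dimension by solving a generalized eigenvalue problem (GEP). We ask how many features a private solution must use. Given $n$ records in the unit ball of $\mathbb R^d$, the task is to find $r$ directions on $s$ features whose Rayleigh quotient, with probability $1-\beta$, is at least half that of the dense solution with regularization $\xi$, whenever the latter is at least $2$. Without privacy, $O(1/\xi)$ features suffice. We prove that $(\epsilon,\delta)$-differential privacy requires $s=\Omega(r/(\beta\xi))$, however large $n$ is, and also $n\epsilon=\tilde\Omega(\sqrt{r/\beta}\,\xi^{-3/2})$. These worst-case bounds hold for $2r$ classes, $d\ge 5ns/\beta$, $\epsilon\le1$, $\beta\le1/10$, $\delta\le\beta/(20n)$ and $\xi\le2^{-11}/r$, under mild conditions on $n$. For $\xi=2^{-11}/r$, privacy therefore raises the number of features from $O(r)$ to $\Omega(r^2)$. An efficient algorithm attains both bounds up to logarithmic factors, with no eigengap, initial vector or sparsity assumption.

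**Keywords:** Differential Privacy, Generalized Eigenvalue, Feature Selection, Lower Bounds

## 1. Introduction

Many methods of dimension reduction compare two quadratic forms of the data. In Fisher's discriminant analysis (FDA), these are the between-class covariance $A$ and the within-class covariance $B$.

**Definition 1 (Regularized GEP)** *For $\xi>0$, let $\lambda_r^\xi$ be the $r$-th largest root of $\det(A-\lambda(B+\xi I))=0$.*

The quality of a direction $v$, and of a projection $V\in\mathbb R^{d\times r}$, is measured by

$$J(v)=\frac{v^\top Av}{v^\top Bv},\qquad J(V)=\inf_{a\ne0}J(Va).\tag{1}$$

We set $J(v)=0$ if the numerator vanishes, and $J(v)=\infty$ if only the denominator does. For two classes, Chebyshev's inequality shows that thresholding $v^\top x$ midway between the class means has training error at most $1/J(v)$.

Chen et al. (2025) study the private GEP for records of norm at most one. They regularize $B$, compute several generalized eigenvectors by noisy gradient steps, and truncate the iterates to obtain sparsity. They report that performance deteriorates in high dimensions, and they leave open whether sparsity and accuracy can be kept together under privacy.

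We answer this question when accuracy is measured by (1) against the regularized dense solution. Our contributions are as follows.

- We prove that a private algorithm needs $\Omega(r/(\beta\xi))$ features in high dimensions (Theorem 12). This exceeds the non-private requirement by a factor of order $r/\beta$. The bound does not weaken as $n$ grows, provided $d\ge5ns/\beta$ and $\delta\le\beta/(20n)$.
- We prove that sparsity in turn raises the private sample size by a factor $\tilde\Omega(\sqrt{r/\beta})$. In particular, the logarithmic dependence on $1/\beta$ available for dense outputs is impossible for sparse ones.
- We give an algorithm that meets both bounds at once, up to logarithmic factors (Theorem 10).

Table 1: Requirements for $r$ directions. The lower bounds hold in the range of Theorem 12.

| Output | Features $s$ | Samples $n\epsilon$ |
|---|---|---|
| Sparse, not private | $O(1/\xi)$ | no requirement |
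| Private, not sparse | $d$ | $\tilde O(\xi^{-3/2})$ |
| Private and sparse | $\tilde\Theta(r/(\beta\xi))$ | $\tilde\Theta(\sqrt{r/\beta}\,\xi^{-3/2})$ |

The reason for the gap is simple. A projection on few features must give them large weights, so a record that is unusually large on one of them can ruin the within-class variance. A non-private algorithm sees that record and chooses other features. A private algorithm cannot react to it.

## 2. Related Works

Hu et al. (2023) introduced the private sparse GEP. They and Chen et al. (2025) state estimation errors of order $s\log d/(n\epsilon)^2$, up to logarithms and problem parameters, for an $s$-sparse eigenvector. Xia et al. (2024) treat sliced inverse regression, and Gu and Cai (2026) treat support recovery. Kumar et al. (2026) separate the private and non-private sample sizes for sparse covariance estimation and PCA. These works assume a sparse model. We assume none, and we bound the size of the output itself.

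Without privacy, the sparsification theorem of Cohen et al. (2016) gives the first row of Table 1. The second row combines the Gaussian mechanism for matrices (Dwork et al., 2014) with random projection, which Nguyen et al. (2020) and Arora et al. (2022) used for private linear prediction. The exponent $3/2$ appears in the latter work, whose outputs are dense. The private Frank–Wolfe method of Talwar et al. (2014) has sparse iterates, but it competes only with predictors of bounded $\ell_1$-norm.

Our algorithm borrows subsampling at geometric rates from Indyk and Woodruff (2005), private mirror descent from Talwar et al. (2014), and Maurey's random rounding (Pisier, 1981). Our sample lower bound uses the tracing method of Bun et al. (2014) and Dwork et al. (2015). To our knowledge, the factors $r/\beta$ and $\sqrt{r/\beta}$, and the decoy construction that forces them, are new.

## 3. Preliminaries and Notations

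We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $W$ with rows $W_j$, let $\|W\|_0$ be the number of nonzero rows, and let

$$\|W\|_{1,2}=\sum_j\|W_j\|,\qquad \|W\|_{\infty,2}=\max_j\|W_j\|.$$

Thus $\|V\|_0$ counts the features used by all columns of $V$ together. The letters $C,c$ denote positive absolute constants. Throughout, $0<\epsilon\le1$, $0<\delta,\beta\le1/2$ and $r\le d$. We put $L=\ln(10nd/(\beta\delta))$, and tildes hide powers of $L$.

**Definition 2 (Differential Privacy)** *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all datasets that differ in one record, including its label.*

For datasets that differ in $g$ records, iteration gives the parameters $(g\epsilon,\ \delta\sum_{i<g}e^{i\epsilon})$.

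**Lemma 3 (Bun and Steinke, 2016)** *Answer adaptive queries of $\ell_2$-sensitivities $\Delta_i$ with Gaussian noise of standard deviations $\sigma_i$, and let $\rho=\sum_i\Delta_i^2/(2\sigma_i^2)$. The result is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

**Lemma 4 (Mirror Descent)** *Let $f$ be convex and differentiable on a compact convex set $\mathcal K$ of matrices with $M\ge3$ rows and $\|W\|_{1,2}\le R$. Suppose each query returns a fresh unbiased gradient estimate $\hat g$ with $\mathbb E\exp(\|\hat g\|_{\infty,2}^2/\Gamma^2)\le e$. After $N$ queries in $\mathcal K$, stochastic mirror descent returns $W\in\mathcal K$ such that, for each $u\ge1$, with probability at least $1-2e^{-u}$,*

$$f(W)-\min_{\mathcal K}f\le CuR\Gamma\sqrt{(\ln M)/N}.$$

This is Proposition 2.2 of Nemirovski et al. (2009). The mirror map is a multiple of the squared $\ell_p$-norm of the row norms, with $p=1+1/\ln M$ (Kakade et al., 2012).

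**Lemma 5 (Cohen et al., 2016)** *If $\|Z\|\le1$ and $\|Z\|_F^2\le k$, where $k\ge1$, then some diagonal $S$ with $O(k)$ nonzero entries satisfies $\|Z^\top S^2Z-Z^\top Z\|\le1/2$.*

We also use the scalar and matrix Chernoff bounds and standard norm bounds for Gaussian matrices (Tropp, 2012; Vershynin, 2018).

**Fisher's Discriminant Analysis.** The records $x_1,\dots,x_n$ satisfy $\|x_i\|\le1$. They fall into classes $\mathcal C_1,\dots,\mathcal C_K$ with means $\mu_1,\dots,\mu_K$ and overall mean $\mu$. Then

$$A=\frac1n\sum_{l}|\mathcal C_l|(\mu_l-\mu)(\mu_l-\mu)^\top,\qquad B=\frac1n\sum_l\sum_{i\in\mathcal C_l}(x_i-\mu_l)(x_i-\mu_l)^\top .$$

Let $X$ have rows $x_i^\top/\sqrt n$, so that $\|X\|_F\le1$. Write $|v|_A=\sqrt{v^\top Av}$, and similarly for $B$. Since $A+B\preceq X^\top X$,

$$|v|_A\le\|Xv\|,\qquad |v|_B\le\|Xv\|.\tag{2}$$

**Definition 6 (Accuracy)** *An algorithm with output $V\in\mathbb R^{d\times r}$ is $(\xi,\beta)$-accurate if $\Pr[J(V)\ge\lambda_r^\xi/2]\ge1-\beta$ on every dataset with $\lambda_r^\xi\ge2$.*

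Accuracy at $\xi$ implies accuracy at every larger $\xi$. Since $\operatorname{tr}A\le1$, the condition $\lambda_r^\xi\ge1$ forces $\xi\le1/r$, which we assume from now on.

## 4. Method

The method has two stages and one integer parameter $k\ge r$. The first stage solves the GEP in a random sketch. Below, $C_1$ is a large constant, and $C_2$ is a constant that is large in terms of $C_1$.

**Algorithm 1 (Dense stage)**

1. Draw $G\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries. Let $\bar x_i$ be the projection of $G^\top x_i$ onto the ball of radius $2$.
2. Form the FDA matrices of the $\bar x_i$. Add symmetric Gaussian noise with entrywise standard deviation $C_2\sqrt L/(n\epsilon)$ to obtain $\hat A,\hat B$.
3. Let $\Phi\in\mathbb R^{k\times r}$ be an orthonormal basis of a top-$r$ generalized eigenspace of $(\hat A,\hat B+\xi I/16)$. If the second matrix is not positive definite, use a fixed orthonormal $\Phi$.
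4. Return $G$ and $\Phi$.

Each record now has a target $t_i=\Phi^\top\bar x_i/2$ of norm at most one. Let $T$ have rows $t_i^\top/\sqrt n$.

The second stage reproduces these targets with few features. It fits them on randomly rescaled copies of the features, with a cap on the weight of each copy. The cap limits the harm done by the large entries that must be ignored for privacy. Repeatedly refitting the worst half of the directions converts a Frobenius error bound into a spectral one.

**Algorithm 2 (Sparse stage).** Put $\sigma=C_2L^2/(n\epsilon)$ and $h=\lfloor\log_2r\rfloor+1$.

1. For each $j\in[d]$ and each $\pi\in\{1,2^{-1},\dots,2^{-\lceil\log_2d\rceil}\}$, create $k$ columns. Independently, each equals $e_j/\sqrt{k\pi}$ with probability $\pi$ and is zero otherwise. These columns form $S\in\mathbb R^{d\times M}$.
2. Obtain $y_i$ from $S^\top x_i$ by zeroing all entries of magnitude above $1$. If $\|y_i\|^2>C_1L$, set $y_i=0$. Let $Y$ have rows $y_i^\top/\sqrt n$.
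3. Set $r_1=r$ and $Q_1=I_r$. For $g=1,\dots,h$:
   - Obtain $W_g$ by $n^2$ steps of mirror descent on $f_g(W)=\|YW-TQ_g\|_F^2$. Add independent $\mathcal N(0,n^2\sigma^2)$ noise to every gradient entry, and use the domain
   $$\mathcal K_g=\{W\in\mathbb R^{M\times r_g}:\ \|W\|\le2,\ \|W\|_{\infty,2}\le\sqrt{r/k},\ \|W\|_{1,2}\le5\sqrt{kr_g}\}.$$
   - Let $R_g=YW_g-TQ_g$. Add symmetric Gaussian noise with entrywise standard deviation $\sigma$ to $R_g^\top R_g$.
   - Let $E_g^+$ hold the top $r_{g+1}=\lfloor r_g/2\rfloor$ orthonormal eigenvectors of the result, and let $E_g^-$ hold the rest. Set $Q_{g+1}=Q_gE_g^+$.
4. Set $\bar W=\sum_gW_gE_g^-(Q_gE_g^-)^\top$.
5. Independently keep row $\iota$ of $\bar W$ with probability $\|\bar W_\iota\|/\sqrt{hr/k}$, dividing it by that probability. Zero the other rows, and call the result $\hat W$.
6. Return $V=S\hat W$ if $\|\hat W\|_0\le36k$, and $V=0$ otherwise.

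Each column of $S$ has at most one nonzero entry, so $\|V\|_0\le36k$ always. The computation consists of polynomially many eigendecompositions and convex programs of polynomial size.

**Theorem 7** *Algorithms 1 and 2 together are $(\epsilon,\delta)$-DP.*

**Proof.** The matrices $G$ and $S$ do not depend on the data. Adding a point $x$ to a group of $m$ points with mean $\mu$ changes its scatter matrix by $\frac m{m+1}(x-\mu)(x-\mu)^\top$. Applying this to the classes and to the whole sample shows that both matrices in Algorithm 1 have Frobenius sensitivity $O(1/n)$.

Given earlier answers, $y_i$ and $t_i$ depend only on record $i$. We have $\|W\|\le2$, $\|y_i\|^2\le C_1L$ and $\|t_i\|\le1$. Hence each gradient and each $R_g^\top R_g$ is an average of per-record terms of Frobenius norm $O(L)$, and has sensitivity $O(L/n)$. There are $h=O(L)$ phases, so Lemma 3 applies with $\rho=O(\epsilon^2/(C_2^2L))$. Everything else is post-processing. ∎

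## 5. Error Estimation

We analyze the two stages separately and then combine them.

**Lemma 8** *Let $k\ge\max\{r,CL\}$ and $\omega\ge C(1/k+\sqrt{kL}/(n\epsilon))$. Suppose that $\theta=\sqrt{\omega/\xi}\le c$ and $\lambda=\lambda_r^\xi\ge1$. With probability at least $1-\beta/2$, Algorithm 1 satisfies the following.*

*(i) $T=XG\Phi/2$, and some $W_0$ with $\|W_0\|\le1$ has $\|XW_0-T\|^2\le7/k$.*

*(ii) Every $V$ with $\|XV-T\|^2\le\omega$ has $J(V)\ge(1-C\theta)\lambda$.*

**Proof.** Let $Q$ hold the top $\min\{d,\lfloor k/4\rfloor\}$ orthonormal eigenvectors of $X^\top X$, and put $X_\perp=X(I-QQ^\top)$. Then $\|X_\perp\|^2\le4/k$. Except with probability $O(ne^{-ck})\le\beta/2$, all of the following hold:

- $\|G^\top x_i\|\le2$ for every $i$;
- the singular values of $Q^\top G$ lie in $[1/4,2]$;
- $\|X_\perp G\|\le\|X_\perp\|_F/\sqrt k+2\|X_\perp\|\le5/\sqrt k$;
- both noise matrices have norm at most $\omega$.

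Taking $W_0=QQ^\top G\Phi/2$ proves (i).

For (ii), let $F=(Q^\top G)^+Q^\top$. Then $\|F\|\le4$, and $XGF-X=X_\perp GF-X_\perp$ has norm at most $22/\sqrt k\le\sqrt\omega$.

Take $w\ne0$ in a top-$r$ eigenspace of $(A,B+\xi I)$. Put $u=Fw$ and $\Delta^2=|w|_B^2+\xi\|w\|^2$, so that $|w|_A\ge\sqrt\lambda\Delta$. By (2), both $|Gu-w|_A$ and $|Gu-w|_B$ are at most $\theta\Delta$. Also $\omega\|u\|^2\le16\theta^2\Delta^2$ and $\xi\|u\|^2/16\le\xi\|w\|^2$. Since $\lambda\ge1$,

$$u^\top\hat Au\ge(1-C\theta)\lambda\Delta^2,\qquad u^\top(\hat B+\xi I/16)u\le(1+C\theta)\Delta^2.$$

In particular, $F$ is injective on this eigenspace. The matrix $\hat B+\xi I/16$ is positive definite because $\omega<\xi/16$. By the Courant–Fischer theorem, the $r$-th eigenvalue of the noisy pair is at least $(1-C\theta)\lambda$.

Now take a unit vector $a\in\mathbb R^r$, and put $v=G\Phi a$ and $\Delta_1^2=|v|_B^2+\xi/16$. Removing the noise changes each quadratic form by at most $\omega\le16\theta^2\Delta_1^2$. Thus $|v|_A\ge(1-C\theta)\sqrt\lambda\Delta_1$. Finally, $\|X(2Va-v)\|\le2\sqrt\omega\le8\theta\Delta_1$. By (2),

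$$|2Va|_A\ge(1-C\theta)\sqrt\lambda\Delta_1,\qquad |2Va|_B\le(1+8\theta)\Delta_1 .$$

This proves (ii). ∎

**Lemma 9** *Let $CrL\le k\le n^2$. Fix the targets and a matrix $W_0$ with $\|W_0\|\le1$. With probability at least $1-\beta/2$, Algorithm 2 satisfies*

$$\|XV-T\|^2\le C\left(L\|XW_0-T\|^2+\frac{L^3r}{\beta k}+\frac{L^5\sqrt k}{n\epsilon}\right).$$

**Proof.** Constants are chosen so that the failure probabilities below sum to at most $\beta/2$.

*Ignored entries.* We have $\mathbb E\|S^\top x_i\|^2=O(L)$, and the entries of $S^\top x_i$ are independent. The Chernoff bound gives $\sum_\iota\min\{(S^\top x_i)_\iota^2,1\}\le C_1L$ for all $i$. Hence no $y_i$ is reset to zero, and $z_i=S^\top x_i-y_i$ has at most $C_1L$ nonzero entries.

Markov's inequality gives $\|XS\|_F^2\le CL/\beta$. Since $\|W^\top z_i\|\le\|W\|_{\infty,2}\sqrt{C_1L}\,\|z_i\|$, we obtain, for all $W$ simultaneously,

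$$\|XSW-YW\|_F^2\le CL^2\|W\|_{\infty,2}^2/\beta.\tag{3}$$

*A feasible solution.* Let $\pi_j$ be the smallest rate in Step 1 that is at least $\|(W_0)_j\|^2/r$. Then $\pi_j\le2\|(W_0)_j\|^2/r+1/d$, so $\sum_j\pi_j\le3$. Define $W^*\in\mathbb R^{M\times r}$ as follows. For each nonzero column of $S$ of type $(j,\pi_j)$, the corresponding row is $(W_0)_j/\sqrt{k\pi_j}$. All other rows are zero.

By construction, $\|W^*\|_{\infty,2}^2\le r/k$. The Chernoff bound gives $\|W^*\|_0\le6k$. The matrix $W^{*\top}W^*$ is a sum of independent positive semidefinite terms of norm at most $r/k$, and its mean is $W_0^\top W_0\preceq I$. The matrix Chernoff bound therefore gives $\|W^*\|\le2$, except with probability $re^{-2k/r}$.

The rows of $SW^*-W_0$ are independent and centered, so

$$\mathbb E\|X(SW^*-W_0)\|_F^2\le\sum_j\|Xe_j\|^2\frac{\|(W_0)_j\|^2}{k\pi_j}\le\frac rk .$$

Markov's inequality and (3) now give

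$$\|YW^*-T\|^2\le\omega_0:=C\left(\|XW_0-T\|^2+\frac{L^2r}{\beta k}\right).$$

Moreover, $\|W^*Q_g\|_{1,2}\le\sqrt{6k}\cdot2\sqrt{r_g}$. Whatever $Q_g$ is, it follows that $W^*Q_g\in\mathcal K_g$ and $f_g(W^*Q_g)\le r_g\omega_0$.

*The phases.* Apply Lemma 4 with $R=5\sqrt{kr_g}$, $\Gamma=Cn\sigma\sqrt{r_gL}$, $N=n^2$ and $u=CL$. This value of $\Gamma$ is valid because $\ln M=O(L)$ and the exact gradient has norm $O(L)$. In every phase,

$$\|R_g\|_F^2\le r_g\omega_1,\qquad \omega_1:=\omega_0+CL^4\sqrt k/(n\epsilon).$$

Hence eigenvalue number $\lfloor r_g/2\rfloor+1$ of $R_g^\top R_g$ is at most $2\omega_1$. The noise added to this matrix has norm at most $C\sigma\sqrt{r+L}\le\omega_1$. Weyl's inequality then gives $\|R_gE_g^-\|^2\le4\omega_1$.

The blocks $Q_gE_g^-$ together form an orthogonal $r\times r$ matrix. Consequently,

$$\|Y\bar W-T\|^2\le4h\omega_1,\qquad\|\bar W\|_{\infty,2}^2\le\frac{hr}k,\qquad\|\bar W\|_{1,2}\le\sum_g5\sqrt{kr_g}\le18\sqrt{kr}.$$

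The last two bounds hold on every run, so Step 5 is well defined.

*Rounding.* Step 5 keeps at most $18k$ rows in expectation, and at most $36k$ except with probability $e^{-ck}$. The rounding is unbiased and independent across rows, so

$$\mathbb E\|Y(\hat W-\bar W)\|_F^2\le(hr/k)\|Y\|_F^2\le CL^2r/k.$$

By Markov's inequality, this error is at most $CL^2r/(\beta k)$. Finally, $\|\hat W\|_{\infty,2}^2\le hr/k$, so (3) gives $\|XV-Y\hat W\|_F^2\le CL^3r/(\beta k)$. The triangle inequality completes the proof. ∎

**Theorem 10** *Let $0<\eta\le1/2$, and suppose that*

$$s\ge\frac{CL^3}{\eta^2}\cdot\frac r{\beta\xi},\qquad n\epsilon\ge\frac{CL^7}{\eta^3}\sqrt{\frac r{\beta\xi^3}} .$$

*For a suitable $k$, Algorithms 1 and 2 are $(\epsilon,\delta)$-DP and always return $V$ with $\|V\|_0\le s$. Whenever $\lambda_r^\xi\ge1$, we have $J(V)\ge(1-\eta)\lambda_r^\xi$ with probability at least $1-\beta$.*

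**Proof.** Take $\omega=c\eta^2\xi$ and $k=\lceil C'L^3r/(\beta\omega)\rceil$, with $C'$ a large constant. The hypotheses give $36k\le s$ and $n\epsilon\ge C'L^5\sqrt k/\omega$. In particular, $k\le n^2$. Condition on the first stage and apply Lemma 9 to the matrix $W_0$ of Lemma 8(i). This gives $\|XV-T\|^2\le\omega$, and Lemma 8(ii) applies. ∎

If either privacy or sparsity is dropped, the polynomial dependence on $r/\beta$ disappears.

**Theorem 11** *(a) There is a non-private $(\xi,0)$-accurate algorithm that uses $O(1/\xi)$ features. (b) If $n\epsilon\ge CL\xi^{-3/2}$, there is an $(\epsilon,\delta)$-DP, $(\xi,\beta)$-accurate algorithm with dense output.*

**Proof.** Let $\omega=c\xi$.

(a) Apply Lemma 5 to $Z=X^\top(XX^\top+\omega I)^{-1/2}$, for which $\|Z\|_F^2\le1/\omega$. We obtain a diagonal $S$ with $O(1/\xi)$ nonzero entries and $XX^\top\preceq2XS^2X^\top+\omega I$. Projecting this inequality onto the orthogonal complement of the range of $XS$ shows that $w'=S(XS)^+Xw$ satisfies $\|X(w'-w)\|^2\le\omega\|w\|^2$ for every $w$.

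Apply this linear map to a basis of a top-$r$ eigenspace. With $\Delta$ and $\theta$ as in Lemma 8, inequality (2) gives $|w'|_A\ge(1-\theta)\sqrt{\lambda_r^\xi}\Delta$ and $|w'|_B\le(1+\theta)\Delta$ throughout that eigenspace.

(b) Run Algorithm 1 with $k=\lceil CL/\omega\rceil$, return $G\Phi/2$, and apply Lemma 8. ∎

## 6. Lower Bounds

We now show that both requirements of Theorem 10 are necessary, up to logarithmic factors, for constant $\eta$.

**Theorem 12** *Suppose that $K\ge2r$, $s\ge r$, $4r$ divides $n$, and*

$$\beta\le\frac1{10},\qquad\delta\le\frac\beta{20n},\qquad d\ge\frac{5ns}\beta,\qquad\frac1{n\epsilon}\le\xi\le\frac{2^{-11}}r .$$

*Suppose that an $(\epsilon,\delta)$-DP algorithm is $(\xi,\beta)$-accurate and always returns $V$ with $\|V\|_0\le s$. Put $\Lambda=\log_2(8ns/\beta)$.*

*(a) If $n\ge r/\xi$, then $s\ge2^{-21}\,r/(\beta\xi)$.*

*(b) If $n\ge50\Lambda$, then $n\epsilon\ge c\sqrt{r/(\beta\xi^3\Lambda)}$.*

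### 6.1. Setups

Let $D$ be the power of two in $[2ns/\beta,4ns/\beta)$. All records lie in $\mathbb R^r\times\mathbb R^D$. The remaining coordinates do not affect $J$, and we ignore them. Put

$$\tau=32n\xi,\qquad q=\lfloor1/\epsilon\rfloor,\qquad m=\lceil8\tau/q\rceil .$$

Since $1/(2\epsilon)\le q\le n\xi$, we have $mq\le257n\xi$. Hence $rmq\le n/4$ and $m\le514n\epsilon\xi$.

We draw a list of $n/2$ vectors, each of norm at most one.

- **Tracing vectors.** Independently for each $a\in[r]$, draw $p_a$ uniformly from $[-1,1]^D$. Given $p_a$, draw $\zeta_{a,1},\dots,\zeta_{a,m}\in\{\pm1\}^D$ with independent entries and mean $p_a$. Include $q$ copies of each vector $(e_a,\zeta_{a,i}/\sqrt D)/\sqrt2$.
- **Decoys.** Include $n/4$ independent vectors $(0,z)$. To draw $z$, pick $t\in\{1,2,4,\dots,D\}$ from a distribution $\psi$ chosen later. Put independent uniform values $\pm1/\sqrt t$ on a uniform $t$-subset of $[D]$, and zeros elsewhere.
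- **Padding.** Fill the rest of the list with zero vectors.

Divide the list equally, in a fixed way, among $2r$ classes with centers $(\pm\sqrt{16r\xi}\,e_a,0)$. A vector $b$ assigned to center $\mu_l$ produces the two records $\mu_l\pm b/2$. These records lie in the unit ball, and the centers are exactly the class means. Thus

$$A=16\xi\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad B=\frac1{2n}\sum_bbb^\top .$$

Probabilities below are over both this dataset and the algorithm.

**Lemma 13** *For every $\psi$, we have $\Pr[J(V)\ge1]\ge1-2\beta$.*

**Proof.** Let $P=[p_1,\dots,p_r]$ and $W=\binom{I_r}{-3P/\sqrt D}$. Every entry of $3P^\top P/D-I$ is centered and has variance at most $1/D$. Except with probability $r^2/D$, this matrix has norm at most one, and then $\|W\|^2\le7$.

Every entry of $e_a-3P^\top\zeta_{a,i}/D$ is centered and has variance at most $3/D$. Decoys satisfy $\mathbb Ezz^\top=I/D$. Hence $\mathbb E\|W^\top b\|^2\le3r/D$ for every $b$ in the list, and $\mathbb E\operatorname{tr}(W^\top BW)\le r/D$. Except with probability $r/(D\xi)$, we therefore have $W^\top BW\preceq\xi I$.

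The two failure probabilities sum to at most $2ns/D\le\beta$. When neither failure occurs, the span of $W$ shows that $\lambda_r^\xi\ge16\xi/(\xi+7\xi)=2$. Accuracy gives the claim. ∎

Write $V=\binom{V_0}{V_1}$, where $V_0$ is $r\times r$. Put $U=-V_1V_0^{-1}$ if $V_0$ is invertible, and $U=0$ otherwise. Then $\|U\|_0\le s$. Let $u_a$ be column $a$ of $U$, and let $\bar\zeta_a=\frac1m\sum_i\zeta_{a,i}$. Say that $z$ *hits* $U$ if $\|U^\top z\|^2>\tau$.

**Lemma 14** *If $J(V)\ge1$, then no decoy in the dataset hits $U$, and $\langle u_a,\bar\zeta_a\rangle\ge\sqrt D/2$ for every $a$.*

**Proof.** A singular $V_0$ would give $J(V)=0$. So $W=\binom{I_r}{-U}$ has the same span as $V$, and $W^\top BW\preceq W^\top AW=16\xi I$. Equivalently,

$$\sum_bW^\top bb^\top W\preceq\tau I.$$

Keeping a single decoy in this sum gives the first claim. Keeping the tracing vectors of direction $a$, reading entry $(a,a)$ and using convexity gives

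$$\frac{qm}2\left(1-\langle u_a,\bar\zeta_a\rangle/\sqrt D\right)^2\le\tau.$$

Since $qm\ge8\tau$, the second claim follows. ∎

### 6.2. Decoys Cannot Be Avoided

An accurate output avoids the decoys in its own dataset. The next lemma shows that, under privacy, it must also be unlikely to be hit by a fresh one.

**Lemma 15** *Let $\mathcal U$ be a set of matrices with $\Pr[J(V)\ge1,\ U\in\mathcal U]\ge1/2$. If a fresh decoy hits each fixed matrix in $\mathcal U$ with probability at least $\pi$, then $n\pi\le120\beta$.*

**Proof.** We may assume $\pi>0$. Let $F_i$ be the event that decoy $i$ is the only decoy that hits $U$. These events are disjoint. By Lemmas 13 and 14, $\sum_i\Pr[F_i]\le2\beta$.

Replace decoy $i$ by an independent copy, and let $V',U'$ be the resulting output. With probability at least $1/2$, we have $J(V')\ge1$ and $U'\in\mathcal U$. In that case, none of the unchanged decoys hits $U'$. The original decoy $i$ is independent of this whole run. So, with probability at least $\pi/2$, it is the only original decoy that hits $U'$.

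The two datasets differ in two records. Conditioning on both and applying privacy gives $\pi/2\le e^2\Pr[F_i]+4\delta$. Summing over the $n/4$ decoys gives $n\pi\le16e^2\beta+8n\delta\le120\beta$. ∎

For a fixed $U$, put $\rho_j=\|U_j\|^2/\tau$ and $N_t=|\{j:\rho_j>t\}|$.

**Lemma 16** *A fresh decoy hits $U$ with probability at least $\frac14\sum_t\psi(t)\min\{1,tN_t/D\}$.*

**Proof.** Given $t$, the support of $z$ contains some $j$ with $\rho_j>t$ with probability at least

$$1-e^{-tN_t/D}\ge\tfrac12\min\{1,tN_t/D\}.$$

Flipping the sign of $z_j$ then moves $U^\top z$ by more than $2\sqrt\tau$. At least one of the two signs therefore produces a hit. ∎

### 6.3. The Number of Features

**Proof of Theorem 12(a).** We may assume $s\le r/(256\beta\xi)$, since otherwise there is nothing to prove. Then $\rho_*=rD/(16\tau s^2)$ lies in $[1,D]$. Let $t_0$ be the power of two in $(\rho_*/2,\rho_*]$. Choose $\psi(t)$ proportional to $\sqrt{t_0/t}$ for $t_0\le t\le D$. Summing the geometric series shows that $\psi(t)\ge\frac14\sqrt{t_0/t}$ on this range.

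If $J(V)\ge1$, Lemma 14 gives $\|u_a\|_1\ge\sqrt D/2$ for all $a$. Applying Cauchy–Schwarz to each row gives $\|U\|_{1,2}\ge\sqrt{rD}/2$, that is,

$$\sum_j\sqrt{\rho_j}\ge\tfrac12\sqrt{rD/\tau}.\tag{4}$$

Let $\mathcal U$ consist of the matrices that have at most $s$ nonzero rows and satisfy (4). By Lemma 13, this set meets the condition of Lemma 15. We claim that every $U\in\mathcal U$ satisfies

$$H:=\sum_{t_0\le t\le D}\sqrt{t_0/t}\,\min\{1,tN_t/D\}\ge\frac r{32\tau s},$$

where $t$ runs over powers of two.

Suppose first that $tN_t\ge D$ for some $t$ in this range. Then $H\ge\sqrt{t_0/D}\ge\sqrt{r/(32\tau)}/s$. This suffices because $n\ge r/\xi$ implies $\tau\ge r$.

Otherwise no minimum is capped, and $N_D=0$, so every $\rho_j\le D$. The rows with $\rho_j\le t_0$ contribute at most $s\sqrt{\rho_*}=\frac14\sqrt{rD/\tau}$ to (4). For each other row, keep only the largest power of two $t<\rho_j$. It satisfies $t\ge t_0$ and $t\ge\rho_j/2$. Thus

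$$H\ge\frac{\sqrt{t_0}}D\sum_{j:\rho_j>t_0}\sqrt{\rho_j/2}\ge\frac{\sqrt{\rho_*}}{2D}\cdot\frac14\sqrt{\frac{rD}\tau}=\frac r{32\tau s}.$$

This proves the claim. By Lemma 16, we may take $\pi=r/(512\tau s)$ in Lemma 15. Hence $r/(2^{14}\xi s)\le120\beta$, which gives (a). ∎

### 6.4. The Number of Samples

A small sample also forces $U$ to have large weights, because a private unit vector cannot correlate well with $\bar\zeta_a$. We prove the form of the tracing argument that we need.

**Lemma 17** *Let $\hat u=u_a/\|u_a\|$, with $\hat u=0$ if $u_a=0$. Then $\Pr[\langle\hat u,\bar\zeta_a\rangle\ge300m]\le1/10$.*

**Proof.** We drop the index $a$. Changing one $\zeta_i$ changes $2q$ records. So $\hat u$ is $(2,\delta_1)$-DP in $\zeta_1,\dots,\zeta_m$, where $\delta_1=2e^2q\delta$. Note that $m\delta_1\le4n\delta\le1/50$.

Put $Z_i=\langle\hat u,\zeta_i-p\rangle$ and $Z=\sum_iZ_i$. If $\hat u$ is computed after resampling $\zeta_i$, it is independent of $\zeta_i$ given $p$, and the corresponding inner product has second moment at most one. Privacy therefore gives

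$$\mathbb E\min\{|Z_i|,100m\}\le e^2+100m\delta_1.$$

If $Z\ge100m$, then $\sum_i\min\{|Z_i|,100m\}\ge100m$. Markov's inequality yields $\Pr[Z\ge100m]\le e^2/100+m\delta_1$.

Given the $\zeta_i$ and $\hat u$, the variables $(1+p_j)/2$ are independent with beta distributions. The mean of $p_j$ is $m\bar\zeta_j/(m+2)$, and its variance is at most $1/(m+3)$. Thus $Z$ has conditional mean $\frac{2m}{m+2}\langle\hat u,\bar\zeta\rangle$ and conditional variance at most $m$.

When $\langle\hat u,\bar\zeta\rangle\ge300m$, this mean is at least $200m$. Chebyshev's inequality then bounds the conditional probability of $Z<100m$ by $10^{-4}$. The total is at most $e^2/100+1/50+10^{-4}<1/10$. ∎

**Proof of Theorem 12(b).** Let $\psi$ be uniform, so that $\psi(t)\ge1/\Lambda$. By Lemma 17 and Markov's inequality, with probability at least $4/5$, at least half of the indices $a$ avoid the event in that lemma. If also $J(V)\ge1$, Lemma 14 gives $\|u_a\|\ge\sqrt D/(600m)$ for those indices. Hence, with probability at least $4/5-2\beta\ge1/2$, we have both $J(V)\ge1$ and

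$$\|U\|_F^2\ge\frac{rD}{2(600m)^2}.\tag{5}$$

Let $\mathcal U$ consist of the matrices that have at most $s$ nonzero rows and satisfy (5), and take $U\in\mathcal U$. If some $\rho_j>D$, then $\sum_ttN_t\ge D$. Otherwise, the values $t\in\{1,2,4,\dots,D\}$ below $\rho_j$ sum to at least $\rho_j-1$, so $\sum_ttN_t\ge\|U\|_F^2/\tau-s$. Lemmas 15 and 16 give

$$\min\left\{1,\ \frac r{2(600m)^2\tau}-\frac sD\right\}\le\frac{480\beta\Lambda}n<1 .$$

Since $s/D\le\beta/n$ and $\tau=32n\xi$, it follows that $m^2\ge cr/(\beta\xi\Lambda)$. Substituting $m\le514n\epsilon\xi$ proves (b). ∎

## 7. Conclusions

For FDA on records in the unit ball, we determined up to logarithmic factors how many features and samples a private algorithm needs to match the regularized dense solution within a constant factor. In the range of Theorem 12, privacy multiplies the number of features by $r/\beta$, and sparsity multiplies the sample size by $\sqrt{r/\beta}$. The lower bounds apply to every private algorithm, so replacing truncation by penalties or greedy selection cannot remove these costs.

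Our results concern the empirical Rayleigh quotient on worst-case data. The lower bounds exploit its sensitivity to a few records. They do not give a lower bound on the misclassification rate, and they do not apply under a promise that the regularized eigenvectors are sparse. The optimal number of features for misclassification error remains open, as does the trade-off when $d$ is much smaller than $ns/\beta$.
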